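# A Short Proof of Convergence and Generalization for Dropout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mianjy and Arora that dropout training of a two-layer ReLU network has expected test error $\tilde O(1/T)$ after $T$ iterations, when the limiting kernel separates the data with a margin. The proof consists of one exponential moment and one telescoping sum. It needs no additional width, removes the dimension and the width from the error bound, and also works without the max-norm constraint.

## 1 Introduction

Dropout [Srivastava et al., 2014] updates a randomly chosen sub-network at each step and predicts with a rescaled copy of the whole network. Mianjy and Arora [2020], cited below as [MA], proved a non-asymptotic test error bound for this procedure in two-layer ReLU networks of polylogarithmic width.

Their proof has three stages. First, three concentration lemmas control the initial output, the initial margin, and the number of activations that change, each uniformly over time. Second, an induction couples a regret inequality with a perceptron argument to keep every neuron close to its initial value. Third, the max-norm constraint supplies a worst-case bound on the loss, which turns the high-probability estimate into one in expectation.

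We show that most of this can be avoided.

1. A scalar inequality for the ReLU bounds the margin of a fixed competitor, over a whole Frobenius ball of weights, by a sum of independent terms. One exponential moment of this sum replaces the three concentration lemmas and their union bounds.
2. We cap the usual squared-distance potential at the boundary of that ball. The capped potential telescopes on every run of the algorithm. No neuron is tracked individually, and the perceptron argument, the coupled induction and the worst-case loss bound are not needed.
3. The same two estimates give the compression bound of [MA], without a martingale Bernstein inequality.

Section 2 discusses earlier proofs and Section 3 fixes the setting. Section 4 states the results and derives those of [MA] from them. Section 5 presents the two lemmas, and the Appendix contains the complete proofs.

## 2 Related Work

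The margin condition used here goes back to Nitanda, Chinot and Suzuki [2019], who treated smooth activations. Ji and Telgarsky [2020] showed that under this condition polylogarithmic width suffices for ReLU networks, and [MA] extended their argument to dropout. These last two papers are the closest to ours. We take the competitor and the one-step regret inequality from Ji and Telgarsky. The projected form of that inequality, and the use of Jensen's inequality to pass from sub-networks to the full network, are from [MA]. All of these steps are proved again below.

Several analyses without dropout already work in a Frobenius ball. Chen, Cao, Zou and Gu [2021] and Ji, Li and Telgarsky [2021] use high-probability linearization bounds in the style of Allen-Zhu, Li and Song [2019]. Such bounds rest on the observation that a neuron whose activation changes either started near its threshold or moved far. Our scalar inequality is a pointwise form of this observation, and our capped potential is a variant of the usual first-exit argument. The two 2021 analyses keep the linearization error bounded by a constant, which at the radius needed here costs width of order $\gamma^{-8}\ln^8 T$. We let the error be a constant fraction of the margin, and so retain the width $\gamma^{-8}\ln^2 T$ of [MA].

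Sharper guarantees are known for other algorithms. Telgarsky [2022] obtains width $\tilde O(\gamma^{-2})$ by a perceptron argument, for SGD on both layers with a different scaling and margin. Lei, Wang, Ying and Zhou [2026] obtain nearly optimal risk bounds for gradient descent through Rademacher complexity estimates on local balls.

## 3 Preliminaries and Notation

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|=1$, the normalization used in the proofs of [MA]. Write $\sigma(s)=\max\{s,0\}$ and $\sigma'(s)=\mathbb I\{s\ge0\}$. For $W\in\mathbb R^{m\times d}$ with rows $w_r$, signs $a_r\in\{\pm1\}$, and a mask $B=(b_1,\dots,b_m)\in\{0,1\}^m$, the network and its sub-network are

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad g(W;x,B)=\frac1{\sqrt m}\sum_{r=1}^m a_rb_r\sigma(w_r^\top x).$$

Their test errors are $\mathcal R(W)=\mathbb P_{\mathcal D}\{yf(x;W)<0\}$ and $\mathcal R(W;B)=\mathbb P_{\mathcal D}\{yg(W;x,B)<0\}$. The loss is $\ell(s)=\ln(1+e^{-s})$. The map $\Pi_c$ projects each row of a matrix onto the Euclidean ball of radius $c$. We allow $c=\infty$, meaning no projection.

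**Algorithm 1 (Dropout training).** All random draws are independent.

1. Draw $w_{r,1}\sim\mathcal N(0,I_d)$ and $a_r\sim\mathrm{Unif}\{\pm1\}$ for $r=1,\dots,m$.
2. For $t=1,\dots,T$, draw $(x_t,y_t)\sim\mathcal D$ and a mask $B_t$ with i.i.d. $\mathrm{Bern}(q)$ entries, and set
$$W_{t+1}=\Pi_c\big(W_t-\eta\,\nabla_W\ell(y_tg(W_t;x_t,B_t))\big).$$
3. Predict with the rescaled weights $qW_t$, $t\le T$.

**Assumption 1 ($(q,\gamma)$-margin).** There are $\gamma>0$ and a measurable $\psi:\mathbb R^d\to\mathbb R^d$ with $\|\psi(z)\|\le1$ for all $z$, such that for $\mathcal D$-almost every $(x,y)$,

$$\mathbb E_{z\sim\mathcal N(0,I_d),\ b\sim\mathrm{Bern}(q)}\big[\,y\,b\,\sigma'(z^\top x)\,\psi(z)^\top x\,\big]\ge\gamma .$$

The integrand is at most $\sigma'(z^\top x)$, so $\gamma\le1/2$.

### 3.1 Notation

Put $g_t(W)=g(W;x_t,B_t)$ and $L_t=\ell(y_tg_t(W_t))$. Let $\mathcal F_t$ be generated by the initialization and by the samples and masks before time $t$. Then $W_t$ is $\mathcal F_t$-measurable.

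Row $r$ of $\nabla g_t(W)$ is $m^{-1/2}a_rb_{r,t}\sigma'(w_r^\top x_t)x_t$. Hence $\|\nabla g_t(W)\|_F\le1$ and $\langle\nabla g_t(W),W\rangle=g_t(W)$. The loss is convex, with $|\ell'|\le\min\{1,\ell\}$ and $\ell(s)\le e^{-s}$. The projection $\Pi_c$ is nonexpansive in Frobenius norm.

## 4 Main Results

The first theorem concerns the full network.

**Theorem 4.1 (Full network).** Suppose that Assumption 1 holds, that $\eta\in(0,1]$, and that

$$\lambda\ge\max\{1,\ 5\gamma^{-1}\ln(2\eta T)\},\qquad m\ge2401\gamma^{-6}\lambda^2,\qquad c\ge\sqrt d+2\sqrt{\ln m}+1 .$$

Then, with the expectation taken over the initialization, the samples and the masks,

$$\min_{t\le T}\mathbb E\,\mathcal R(qW_t)\le\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(qW_t)\le\frac{2\lambda^2}{\eta T}.$$

The second concerns the sub-networks visited during training.

**Theorem 4.2 (Sub-networks).** In the setting of Theorem 4.1, let $\delta\in(0,1)$ satisfy $\gamma\lambda\ge5\ln(2\eta T)+\sqrt{28\ln(2T/\delta)}$. Then, with probability at least $1-\delta$,

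$$\frac1T\sum_{t=1}^T\mathcal R(W_t;B_t)\le\frac{3\lambda^2}{\eta T}+\frac{2\ln(1/\delta)}T .$$

**Recovering the main theorem of [MA].** Their Theorem 4.1 gives the bound $4\lambda^2/(\eta T)$ under the same width condition, for $\eta\le\ln2$ and

$$c=\sqrt d+\max\Big\{\frac1{14\gamma^2},\,2\sqrt{\ln m}\Big\}+1,\qquad \gamma\lambda=5\ln(2\eta T)+\sqrt{44\ln(24\eta c\sqrt m\,T^2)} .$$

It is implicit there that $2\eta T\ge1$, since otherwise $\lambda$ could vanish. The last square root then exceeds $10$, so these parameters satisfy our hypotheses.

Two conventions of [MA] are covered as well.

- They assume that every initial row has norm at most $\sqrt d+2\sqrt{\ln m}$, which we do not need. This event has probability at least $1-1/m$ by Theorem A.2. Conditioning on it at most doubles our bound, which gives theirs.
- Some of their estimates use the base-two logistic loss. This amounts to replacing $\eta$ by $\eta/\ln2\le1$. The change only lowers our bounds, and it raises $5\ln(2\eta T)$ by less than $2$, which the square root absorbs.

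**The average over masks.** The statement in [MA] says "with probability one" over the masks, while its proof averages over them. The average cannot be dropped when $q<1$. With probability $(1-q)^{mT}>0$ all masks vanish, and then no $W_t$ depends on the signs $a_r$. In that case $yf(x;qW_t)$ is symmetric. It is almost surely nonzero when no row is projected and some neuron is active, an event of probability at least $1/2$. The expected error given these masks is therefore at least $1/4$, however large $T$ is. Theorem 4.1 is the averaged statement.

**Recovering the compression bound.** The proof of Theorem 4.2 in [MA] gives $12\lambda^2/(\eta T)+6\ln(1/\delta)/T$. Through their Lemma 5.2, it requires $\gamma\lambda\ge5\ln(2\eta T)+\sqrt{44\ln(6T/\delta)}$. By Cauchy–Schwarz, $\sqrt{44\ln(6T/\delta)}\ge\sqrt{28\ln(2T/\delta)}+4$. So our Theorem 4.2 covers this range of $\delta$, for either base of the loss.

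**What is gained.** For $\eta T\ge1$ we may take $\lambda=5\gamma^{-1}\ln(2\eta T)$. The bound of Theorem 4.1 becomes $50\ln^2(2\eta T)/(\gamma^2\eta T)$, which involves neither $m$ nor $d$. It also holds for $c=\infty$.

## 5 Proofs

Both theorems are trivial if $\eta T\le2$. We therefore assume $\eta T>2$, so that $\lambda\ge10\ln4>13$.

Let $\bar W=\Pi_c(W_1)$, with rows $\bar w_r$. Define the competitor $U$ by its rows

$$u_r=\bar w_r+\frac{\lambda a_r}{\sqrt m}\,\psi_c(\bar w_r),\qquad\text{where }\ \psi_c(z)=\psi(z)\,\mathbb I\{\|z\|\le c-1\}.$$

Then $\|U-\bar W\|_F\le\lambda$, and $\Pi_c(U)=U$ because $\lambda\le\sqrt m$. The projection and the cutoff serve only to secure this last property, and they disappear when $c=\infty$.

The argument centers on the worst margin that $U$ attains when the features are taken anywhere in a ball around it:

$$\mathcal K=\{W:\|W-U\|_F^2\le2\lambda^2\},\qquad M_t=\min_{W\in\mathcal K}\ y_t\langle\nabla g_t(W),U\rangle .$$

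The variable $M_t$ depends on the initialization, one sample and one mask. It does not depend on the trajectory. The first lemma says that it is at least $2\gamma\lambda/5$, up to a sub-Gaussian fluctuation.

**Lemma 5.1.** For all $t\le T$ and $k\ge0$, we have $\mathbb E\,e^{-kM_t}\le3^{k^2}e^{-2k\gamma\lambda/5}$.

The second lemma is deterministic. Set

$$\Phi_t=\min\{\|W_t-U\|_F^2,\ 2\lambda^2\},\qquad J_t=\mathbb I\{W_t\in\mathcal K\},\qquad S=2\eta\sum_{t=1}^Te^{-M_t}.$$

Inside $\mathcal K$ the potential $\Phi_t$ obeys the regret inequality. Outside $\mathcal K$ it is at its cap and cannot grow. Telescoping then bounds both the loss inside the ball and the indicator of being outside it.

**Lemma 5.2.** On every run of Algorithm 1,

$$\eta\sum_{t=2}^TJ_tL_t\le(\lambda+1)^2+S,\qquad\text{and}\qquad 1-J_t\le S\quad\text{for }2\le t\le T.$$

Lemma 5.1 with $k=1$ gives $\mathbb ES=O(1/(\eta T))$. Theorem 4.1 follows by bounding the test error through the logistic loss when $J_t=1$, and by $1$ when $J_t=0$. Other values of $k$ are used only for Theorem 4.2. The details are in Appendix B.

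## 6 Conclusion

The $\tilde O(1/T)$ guarantee for dropout follows from an exponential moment computed at initialization and a deterministic telescoping inequality. The distribution of the masks enters only through their mean, once in the margin assumption and once in Jensen's inequality. Neither control of individual neurons nor a bounded loss is required.

## Appendix A: Auxiliary Theorems

We use two textbook facts; see Boucheron, Lugosi and Massart [2013, Lemma 2.2 and Theorem 5.6]. The second is needed only when $c<\infty$.

**Theorem A.1 (Hoeffding's lemma).** If $\xi$ takes values in an interval of length $A$, then $\mathbb Ee^{h\xi}\le\exp(h\,\mathbb E\xi+h^2A^2/8)$ for all real $h$.

**Theorem A.2 (Gaussian norm).** If $z\sim\mathcal N(0,I_d)$, then $\mathbb P\{\|z\|>\sqrt d+h\}\le e^{-h^2/2}$ for all $h\ge0$.

## Appendix B: Proofs

**Proof of Lemma 5.1.** Condition on $(x_t,y_t)=(x,y)$, write $b_r=b_{r,t}$ and $s_r=\bar w_r^\top x$, and let

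$$\beta=\frac{\lambda}{\gamma\sqrt m}\le\frac{\gamma^2}{49}.$$

For real numbers $w,s,u$ with $|u-s|\le\beta$, we claim that

$$|\sigma'(w)-\sigma'(s)|\,|u|\ \le\ \frac{(w-u)^2}{4\beta}+\beta\,\mathbb I\{|s|\le5\beta\}.\tag{1}$$

We may assume $\sigma'(w)\ne\sigma'(s)$. If $|u|\le\beta$, then $|s|\le2\beta$ and the last term suffices. Otherwise $u$ has the sign of $s$, so $|w-u|\ge|u|$. The quantity $|u|-u^2/(4\beta)$ is always at most $\beta$. It is negative if $|s|>5\beta$, since then $|u|>4\beta$. This proves (1).

For $W\in\mathcal K$, apply (1) to $(w_r^\top x,\ s_r,\ u_r^\top x)$, sum over $r$, and divide by $\sqrt m$. Since $2\lambda^2/(4\beta\sqrt m)=\gamma\lambda/2$,

$$\big|\langle\nabla g_t(W)-\nabla g_t(\bar W),U\rangle\big|\le\frac{\gamma\lambda}2+\frac{\lambda}{\gamma m}\sum_{r=1}^m\mathbb I\{|s_r|\le5\beta\}.$$

Expanding $\langle\nabla g_t(\bar W),U\rangle$ by the definition of $U$ gives

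$$M_t\ \ge\ y\,g_t(\bar W)+\frac\lambda m\sum_{r=1}^m\xi_r-\frac{\gamma\lambda}2,\qquad \xi_r=y\,b_r\,\sigma'(s_r)\,\psi_c(\bar w_r)^\top x-\frac{\mathbb I\{|s_r|\le5\beta\}}\gamma.\tag{2}$$

For the first term of (2), average over the signs $a_r$. We have $0\le b_r\sigma(s_r)\le|w_{r,1}^\top x|$, and the variables $w_{r,1}^\top x$ are independent standard normals. Hence

$$\mathbb E\,e^{-2kyg_t(\bar W)}\le\prod_{r=1}^m\mathbb E\cosh\Big(\frac{2k\,w_{r,1}^\top x}{\sqrt m}\Big)=e^{2k^2}.\tag{3}$$

For the second term, the $\xi_r$ are i.i.d. and lie in $[-1-1/\gamma,\,1]$, an interval of length at most $2/\gamma$. If $c=\infty$, then $s_r$ is standard normal, so $\mathbb P\{|s_r|\le5\beta\}\le10\beta/\sqrt{2\pi}\le4\beta$. Assumption 1 then gives $\mathbb E\xi_r\ge\gamma-4\beta/\gamma$. A finite $c$ alters $\xi_r$ only when $\|w_{r,1}\|>c-1$, which has probability at most $m^{-2}$ by Theorem A.2. In either case, since $m\ge2401/\gamma$,

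$$\mathbb E\xi_r\ge\gamma-\frac{4\gamma}{49}-\frac2{\gamma m^2}\ge\frac{9\gamma}{10}.$$

Theorem A.1 now yields

$$\mathbb E\exp\Big(-\frac{2k\lambda}m\sum_{r=1}^m\xi_r\Big)\le\exp\Big(-\frac{9k\gamma\lambda}5+2k^2\beta^2\Big).\tag{4}$$

Combining (2), (3) and (4) by Cauchy–Schwarz, and using $1+\beta^2\le\ln3$,

$$\mathbb E\,e^{-kM_t}\le\exp\Big(\frac{k\gamma\lambda}2-\frac{9k\gamma\lambda}{10}+k^2(1+\beta^2)\Big)\le3^{k^2}e^{-2k\gamma\lambda/5}.\qquad\blacksquare$$

**Proof of Lemma 5.2.** Write $D_t=\|W_t-U\|_F^2$, $G=y_t\nabla g_t(W_t)$ and $p=\langle G,W_t\rangle$, so that $L_t=\ell(p)$. The projection is nonexpansive and fixes $U$. Therefore

$$\begin{aligned}D_{t+1}&\le D_t+2\eta\,\ell'(p)\big(\langle G,U\rangle-p\big)+\eta^2\ell'(p)^2\\&\le D_t-\eta L_t+2\eta\,\ell(\langle G,U\rangle),\end{aligned}$$

where the second line uses convexity and $\eta\,\ell'(p)^2\le\ell(p)$.

If $J_t=1$, then $\Phi_t=D_t$, $\Phi_{t+1}\le D_{t+1}$ and $\ell(\langle G,U\rangle)\le e^{-M_t}$. If $J_t=0$, then $\Phi_{t+1}\le2\lambda^2=\Phi_t$. In both cases

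$$\Phi_{t+1}+\eta J_tL_t\le\Phi_t+2\eta e^{-M_t}.$$

Nonexpansiveness also gives $\|W_2-\bar W\|_F\le\eta\le1$, so $\Phi_2\le(\lambda+1)^2$. Summing, we get for $2\le n\le T+1$ that

$$\Phi_n+\eta\sum_{t=2}^{n-1}J_tL_t\le(\lambda+1)^2+S.$$

Taking $n=T+1$ proves the first claim. If $J_n=0$, then $S\ge2\lambda^2-(\lambda+1)^2\ge1$, which proves the second. $\blacksquare$

**Proof of Theorem 4.1.** Lemma 5.1 with $k=1$ gives

$$\mathbb ES\le2\eta T\cdot\frac3{(2\eta T)^2}=\frac3{2\eta T}\le1 .$$

The mean of $g(W_t;x,B_t)$ over $B_t$ is $f(x;qW_t)$, and $(x_t,y_t,B_t)$ is independent of $\mathcal F_t$. By Jensen's inequality,

$$\mathbb E[L_t\mid\mathcal F_t]\ge\mathbb E_{(x,y)\sim\mathcal D}\,\ell(yf(x;qW_t))\ge(\ln2)\,\mathcal R(qW_t).$$

Since $J_t$ is $\mathcal F_t$-measurable and $\mathcal R\le1$, it follows that

$$\mathbb E\,\mathcal R(qW_t)\le\mathbb E[1-J_t]+\frac{\mathbb E[J_tL_t]}{\ln2}.$$

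Bound the error at $t=1$ by $1$, and apply Lemma 5.2 to the remaining terms:

$$\sum_{t=1}^T\mathbb E\,\mathcal R(qW_t)\le1+T\,\mathbb ES+\frac{(\lambda+1)^2+\mathbb ES}{\eta\ln2}\le\frac{4+\frac32(\lambda+1)^2}\eta\le\frac{2\lambda^2}\eta .$$

The last step uses $\lambda>13$. Dividing by $T$ finishes the proof. $\blacksquare$

**Proof of Theorem 4.2.** Let $k=\sqrt{\ln(2T/\delta)}$. The hypothesis gives $2\gamma\lambda/5\ge2\ln(2\eta T)+2.1k$. By Markov's inequality and Lemma 5.1,

$$\mathbb P\{M_t\le2\ln(2\eta T)\}\le3^{k^2}e^{-2.1k^2}\le e^{-k^2}=\frac\delta{2T}.$$

So $S\le1/(2\eta T)<1$ with probability at least $1-\delta/2$. On this event, Lemma 5.2 shows that $J_2=\dots=J_T=1$ and $\eta\sum_{t=2}^TL_t\le(\lambda+1)^2+1$.

The rest is the standard Chernoff argument for adapted sequences. Write $R_t=\mathcal R(W_t;B_t)$. We always have $e^{-L_t}\le1$, and $e^{-L_t}\le1/2$ when the sub-network misclassifies $(x_t,y_t)$. Thus

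$$\mathbb E[e^{-L_t}\mid\mathcal F_t,B_t]\le1-R_t/2\le e^{-R_t/2}.$$

Successive conditioning gives $\mathbb E\exp\big(\sum_{t=2}^T(R_t/2-L_t)\big)\le1$. By Markov's inequality, $\sum_{t=2}^TR_t\le2\sum_{t=2}^TL_t+2\ln(2/\delta)$ with probability at least $1-\delta/2$. When both events hold,

$$\sum_{t=1}^TR_t\le1+\frac{2(\lambda+1)^2+2}\eta+2\ln\frac2\delta\le\frac{3\lambda^2}\eta+2\ln\frac1\delta,$$

again because $\lambda>13$. $\blacksquare$
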